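# The Angular Cutoff for Complete Three-Center Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An atomic environment can be described completely by expanding its neighbor density relative to two tagged neighbors, applying a non-linear function, and summing over the tags. The known proof assumes a converged expansion, whereas every implementation stops at a finite angular momentum $L$. We ask how many neighbors the construction resolves at a given $L$. We assume a radial basis that separates distances and species, and retain features of both parities. The largest number of neighbors up to which all environments are determined, modulo proper rotations, is then exactly $2L+2$ for $L\ge5$ and exactly $2L+1$ for $1\le L\le3$. For $L=4$ it is 9 or 10, and we do not decide which. By comparison, atom-centered correlations of any body order fail with $L+2$ neighbors. Wherever we prove completeness, a plain sum of triplet energies is a universal approximator on compact sets. Identifying mirror images can raise the threshold by at most $O(L^{2/3})$.

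---

Many machine-learning models of matter describe the surroundings of an atom through rotational invariants of its neighbor density [1]. Such a description is *complete* if it separates any two environments that are not related by symmetry. The power spectrum and the bispectrum are incomplete [2], and so are correlations of up to seven neighbors [3]. Nigam, Pozdnyakov, Huguenin-Dumittan and Ceriotti [4] showed how to obtain completeness at low order. They describe the density in the frame of two tagged neighbors, and apply a non-linearity before summing over the tags. This leaves the resolution of the density as the parameter to be converged. Their argument uses a complete basis, so it does not say what resolution is needed.

Other work brackets the answer, or addresses different models. Moments of a degree linear in the number of points determine a point cloud [5,6]. Coaxial rings defeat any finite truncation of the atom-centered hierarchy [3]. For MACE, an angular cutoff quadratic in the number of points suffices, and a linear one is necessary at bounded depth and correlation order [7]. Models that apply non-linear functions to each neighbor separately can be complete without high angular momenta [8–11], but they do not work from a fixed expansion of the density. In this Letter we find the exact cutoff for the construction of Ref. [4], for every bound on the number of neighbors except ten.

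A regular polygon shows what is at stake. If it has more than $L$ vertices, it can be turned about its axis without changing any density coefficient with $l\le L$. One more atom off the axis gives a continuous family of distinct environments with $L+2$ neighbors and identical coefficients. No function of those coefficients can resolve this family, whatever its body order. Tagging a vertex stops the polygon from turning. The tags therefore do more than define a frame: they restore information that the truncation has removed. The question is how much.

Let $A$ be an environment with neighbors at distinct, nonzero positions $\mathbf r_j$. The three-center features are

$$
\xi_{\mathbf{nl}}(A;j,k)=\sum_{m_1m_2m_3}\begin{pmatrix}l_1&l_2&l_3\\ m_1&m_2&m_3\end{pmatrix}
\langle n_1l_1m_1|\mathbf r_j\rangle\langle n_2l_2m_2|\mathbf r_k\rangle\langle n_3l_3m_3|\rho\rangle ,
\tag{1}
$$

where $\langle nlm|\mathbf r\rangle=R_{nl}(r)Y_l^m(\hat{\mathbf r})$, $\langle nlm|\rho\rangle=\sum_j\langle nlm|\mathbf r_j\rangle$, and $n$ includes a species index. We keep all $l_1,l_2,l_3\le L$, with even or odd sum. The pooled features $\sum_{jk}\psi[\boldsymbol\xi(A;j,k)]$, with arbitrary $\psi$, carry the same information as the multiset of the vectors $\boldsymbol\xi(A;j,k)$. We call this multiset the *descriptor*.

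To isolate the role of $L$, we say that a continuous radial basis is *resolving for $N$ neighbors* if, for each $l$, the vectors $(R_{nl})_n$ at any $2N$ distinct combinations of distance and species are linearly independent. It is enough to take, for each species, $2N$ consecutive powers of $r$ times a positive cutoff function. Set

$$
N_0(L)=\begin{cases}2L+1,&1\le L\le4,\\ 2L+2,&L\ge5.\end{cases}
\tag{2}
$$

Our result has three parts, which are proved in the Supporting Information (SI).

**(i) Completeness.** *Let $N\le N_0(L)$, and let the radial basis be resolving for $N$ neighbors. Among environments with at most $N$ neighbors, the descriptor determines each one up to a proper rotation. In fact, every environment has one pair $(j,k)$ whose feature vector alone determines it.*

**(ii) Universality.** *Under the same assumptions, every continuous function of such environments that is invariant under rotations and relabeling can be approximated, uniformly on compact sets, by sums $\sum_{jk}\psi[\boldsymbol\xi(A;j,k)]$ with a continuous scalar $\psi$.*

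**(iii) Sharpness.** *For every $L\ge1$ and every radial basis, there are two environments with $2L+3$ neighbors that share a descriptor and are not related by a proper rotation. For $L\le3$ there are two with $2L+2$ neighbors. There are also two with $2L+O(L^{2/3})$ neighbors that are not related by any proper or improper rotation.*

The smallest cutoff that is complete for up to $N$ neighbors is therefore

$$
L_{\min}(N)=\lfloor N/2\rfloor\quad(2\le N\le9),\qquad L_{\min}(N)=\lceil N/2\rceil-1\quad(N\ge11),
\tag{3}
$$

while $L_{\min}(10)$ is 4 or 5. Atom-centered features need $L\ge N-1$ (Table I).

| Angular cutoff $L$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Atom-centered, any body order: fails with | 3 | 4 | 5 | 6 | $L+2$ |
| Three-center: complete up to | 3 | 5 | 7 | 9 | $2L+2$ |
| Three-center: fails with | 4 | 6 | 8 | 11 | $2L+3$ |

**Table I.** Numbers of neighbors at which completeness holds or fails, for a resolving radial basis.

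The proof rests on a description of the ways in which atoms on a sphere can move without changing the truncated density. At least $L+1$ atoms must move. If fewer than $2L$ move, their old and new positions all lie on one circle. Two well-chosen tags block all of these circular moves at once, which gives completeness up to $2L+1$ neighbors. With $2L+2$ neighbors, all the $2L$ untagged atoms may also move together. For $L\ge5$ they then lie on a curve of degree four. If this were possible for two choices of tags that share an atom, the curve would carry a meromorphic function with more zeros than poles.

The degenerate pairs arise when the truncated density has more symmetry than the atoms. Place a regular $(L+1)$-gon and a regular $(L+2)$-gon, with a generic offset, on the same small circle. The truncated density is axially symmetric, so the features of a triplet depend only on the difference between the azimuths of its tags. The structure is chiral, but its mirror image has the same list of differences. A variant of this construction, with a third and much smaller polygon, gives pairs that are not mirror images. The slope $1/2$ in Eq. (3) is therefore also the correct one for learning energies.

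The benchmark of Ref. [4] uses seven neighbors and $L=3$, which is precisely the smallest complete cutoff for that size. (Its six radial functions do not meet our radial assumption, so this statement concerns the angular basis only.) With eight neighbors, the same cutoff confuses a pair of enantiomers. With twelve, it confuses structures that can differ in energy: two concentric octahedra of different radii in a generic relative orientation, and the same octahedra with their radii exchanged.

The features with odd $l_1+l_2+l_3$ cannot simply be discarded in (ii), even for targets that are invariant under inversion. Take six distinct radii, and put neighbors at $r_a\mathbf e_a$ and $\tau_ar_a'\mathbf e_a$, with $a=1,2,3$ and $\tau_a=\pm1$. The eight environments $A_\tau$ are pairwise noncongruent. Any two tags miss some axis $a$. Changing $\tau_a$ reflects one atom in a plane that contains the center and both tags, and leaves their even features unchanged. Every sum $E$ of triplet energies built on even features thus obeys

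$$
\sum_\tau\tau_1\tau_2\tau_3\,E(A_\tau)=0
\tag{4}
$$

at any resolution, and such sums are not universal. Averaging the final prediction over inversion enforces the symmetry without this loss.

In summary, two tagged neighbors allow the angular cutoff to be about half of what any function of the density coefficients alone requires, and no smaller. Our statements concern exact distinguishability, and give no bound on the conditioning of the features. The one undecided case is that of ten neighbors at $L=4$.

---

# Supporting Information

## I. Information content of the truncated features

A *shell* is the set of directions of all the neighbors with a given distance and species. It is a finite subset of $S^2$. Its *moments* are the sums $\sum_uG(u)$ over its points, for polynomials $G$ of degree at most $L$. We write $u_j=\hat{\mathbf r}_j$, assume $L\ge1$, and include $j=k$ in sums over tags.

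**Lemma 1.** *Let $A$ and $B$ have at most $N$ neighbors, with a radial basis that is resolving for $N$, and suppose that $\boldsymbol\xi(A;j,k)=\boldsymbol\xi(B;j',k')$. After a rotation of $B$, the tags agree in position and species, and the two environments have in every shell the same sums*

$$
\sum_u(u\cdot u_j)^a(u\cdot u_k)^b\,\big(u\cdot(u_j\times u_k)\big)^c,\qquad a+b+c\le L.
\tag{S1}
$$

*If the tags are not collinear, all shell moments agree.*

*Proof.* The block $l_1=l_2=l_3=0$ is a tensor product of three nonzero vectors: the radial vectors of the two tags, and the sum of the radial vectors of all neighbors. By linear independence it determines the shells of the tags, and then all the shells and their populations.

Using independence for each $l_3$, Eq. (1) now determines, shell by shell, the sum over $u$ of every invariant coupling of $Y_{l_1}(u_j)$, $Y_{l_2}(u_k)$ and $Y_{l_3}(u)$. These couplings span the rotation-invariant functions on $(S^2)^3$ of degree at most $L$ in each argument. One such function is $u_j\cdot u_k$, so the tags can be aligned by a rotation. The summands of Eq. (S1) are others. For non-collinear tags they span all polynomials in $u$ of degree at most $L$. ∎

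## II. Proof of completeness

The core of the proof concerns a single shell. A pair of points of $S^2$ is *non-collinear* if they are neither equal nor antipodal.

**Proposition.** *Every set $Y\subset S^2$ with $3\le|Y|\le N_0(L)$ contains a non-collinear pair such that no other finite set containing this pair has the moments of $Y$.*

Suppose that $X\ne Y$ has the moments of $Y$. Then $Y'=Y\setminus X$ and $X'=X\setminus Y$ have the same number of points. We call $(Y',X')$ an *exchange* of that size, and say that it *moves* $Y'$. It is *circular* if $Y'\cup X'$ lies on a circle. Sections II A–C describe small exchanges, Sec. II D proves the Proposition, and Secs. II E–F deduce (i) and (ii).

### A. Small exchanges are circular

A *null measure* is an assignment of nonzero complex weights $\mu_u$ to a nonempty finite set $Z\subset S^2$, such that $\sum_u\mu_uG(u)=0$ whenever $\deg G\le L$. An exchange gives a null measure, with weights $+1$ on $Y'$ and $-1$ on $X'$.

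Let $z$ be a stereographic coordinate whose pole avoids the finite sets under discussion. A *form of type $(a,b)$* is a complex polynomial $f(z,w)$ of degree at most $a$ in $z$ and at most $b$ in $w$. Its value at a point of the sphere is $f(z,\bar z)$. Its complex conjugate on the sphere is a form of type $(b,a)$.

The polynomials of degree at most $L$ on $S^2$ are exactly the functions $f(z,\bar z)/(1+|z|^2)^L$ with $f$ of type $(L,L)$. A null measure therefore satisfies

$$
\sum_{z\in Z}\lambda_zf(z,\bar z)=0,\qquad\lambda_z=\mu_z(1+|z|^2)^{-L},
\tag{S2}
$$

for all such $f$. We use Bézout's theorem on $\mathbb P^1\times\mathbb P^1$, by which coprime forms of types $(a,b)$ and $(a',b')$ have at most $ab'+a'b$ common zeros. We also use two elementary facts.

**(A)** *A form of type $(a,b)$, with $a,b\le L$, either vanishes on $Z$ or is nonzero at $2L+2-a-b$ or more points of $Z$.*

Otherwise, multiply it by at most $L-a$ factors $z-z_i$ and at most $L-b$ factors $w-\bar z_i$, so that it is nonzero at exactly one point of $Z$. This contradicts Eq. (S2). The constant form shows that $|Z|\ge2L+2$, so every exchange has size at least $L+1$.

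**(B)** *In an exchange, a form of type $(a,b)$ with $a+b\le L$ that vanishes on $Y'$ also vanishes on $X'$.*

To see this, apply Eq. (S2) to its squared modulus.

**Lemma 2.** *Suppose that the support $Z$ of a null measure does not lie on a circle, and that $|Z|\le4L$. Then no nonzero form of type $(L-1,1)$ or $(1,L-1)$ vanishes on $Z$, and $|Z|=4L$. In particular, every exchange of size less than $2L$ is circular.*

*Proof.* Suppose that a nonzero form $w\beta(z)-\alpha(z)$ vanishes on $Z$, and choose it with $d=\max(\deg\alpha,\deg\beta)\le L-1$ minimal. We have $d\ge1$, since $Z$ has more than one point.

If $\alpha$ and $\beta$ had a common root, dividing it out would give a form of type $(d-1,1)$ that is nonzero at no more than one point of $Z$. By (A) it would vanish on $Z$, contrary to minimality. So $\beta$ has no zero on $Z$, and $\bar z=R(z)$ on $Z$, where $R=\alpha/\beta$ has degree $d$.

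If $d=1$, the points of $Z$ are fixed by the anti-Möbius map $z\mapsto\overline{R(z)}$. In a coordinate in which three of them are $0,1,\infty$, this map is complex conjugation. Then $Z$ lies on a circle, which is excluded.

If $d=2$, the points of $Z$ are fixed by $\bar R\circ R$, where $\bar R$ has the conjugate coefficients. This map has degree four, so it has at most five fixed points. But here $L\ge3$, and $|Z|\ge8$.

If $d\ge3$, let $\mathcal P_a$ denote the polynomials in $z$ of degree at most $a$. For $a\ge d-1$, the map $(f,g)\mapsto\alpha f+\beta g$ on $\mathcal P_a^2$ has a kernel of dimension $a-d+1$, so its image is all of $\mathcal P_{a+d}$. By iteration, the products $z^a\alpha^b\beta^{L-b}$ with $a,b\le L$ span $\mathcal P_{L+Ld}$. Equation (S2) says that the nonzero weights $\lambda_z\beta(z)^{-L}$ annihilate this space. This requires $|Z|\ge L+Ld+2>4L$, which is again excluded.

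The first claim follows for type $(L-1,1)$, and by conjugation for type $(1,L-1)$. The forms of these two types thus restrict to two subspaces of $\mathbb C^Z$, each of dimension $2L$. By Eq. (S2), they are orthogonal under the nondegenerate bilinear pairing $\sum_z\lambda_zf(z,\bar z)g(z,\bar z)$. Hence $|Z|\ge4L$. ∎

### B. Circular exchanges

**Lemma 3.** *Let $W$ be a set of $m$ points on a circle, and consider the sets $W'\ne W$ on that circle with the same moments.*

*(a) If $m\le2L+1$, the set $W\setminus W'$ is the same for all $W'$.*

*(b) If $m=L+1$ and some $W'$ exists, $W$ is a regular polygon.*

*(c) If $m=2L+2$, some non-collinear pair of $W$ is contained in no $W'$.*

*Proof.* We may assume $m\ge L+1$. Parametrize the circle by a unit complex number $\zeta$, and put

$$
P(t)=\prod_{\zeta\in W}(1-\zeta t)=\sum_{j=0}^m a_jt^j .
$$

Define $P'$ and $a_j'$ from $W'$ in the same way. The sums of $\zeta^j$ agree for $j\le L$, so Newton's identities give $a_j'=a_j$ for $j\le L$. Since $|\zeta|=1$, we also have $a_j=a_m\bar a_{m-j}$ for all $j$, and likewise for $a_j'$. For $m\le2L+2$ it follows that

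$$
P'-P=(a_m'-a_m)V+c\,t^{L+1},\qquad V(t)=\sum_{j=\max(L+1,\,m-L)}^m\bar a_{m-j}t^j ,
\tag{S3}
$$

where the constant $c$ is zero unless $m=2L+2$. The polynomial $V$ depends only on $W$.

In (a), $a_m'\ne a_m$, and so $W\cap W'=\{\zeta\in W:V(\bar\zeta)=0\}$.

In (b), $a_m\bar a_{m-j}=a_m'\bar a_{m-j}$ for $1\le j\le L$. Hence $P=1+a_mt^m$.

In (c), the polynomial $V/t^{L+1}$ takes a single value on the common roots of $P$ and $P'$. It has degree $L+1$, so it takes each value at most $L+1$ times. Given $p\in W$, at least $L+1\ge2$ points of $W$ give a value different from that of $p$. One of them is not antipodal to $p$. ∎

### C. Non-circular exchanges of size $2L$

In this subsection $L\ge5$. Given a form $Q$ of bidegree exactly $(2,2)$, let $C$ be the curve $Q=0$ in $\mathbb P^1\times\mathbb P^1$, and define the vector field

$$
D=Q_w\,\partial_z-Q_z\,\partial_w .
$$

It is tangent to $C$. In the chart $\tilde z=1/z$, with $\tilde Q=\tilde z^2Q$, the same formula gives $-D$ on $C$, and similarly for $w$. Thus $D$ maps regular functions on $C$ to regular functions at every point, including singular points and points at infinity.

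**Lemma 4.** *Let $(Y',X')$ be a non-circular exchange of size $2L$. Then $Z=Y'\cup X'$ consists of smooth points of such a curve $C$. Either $C$ is irreducible, or it consists of two circles, each containing at least $L-1$ points of $Y'$ that are not on the other. There is also a form $f$ of type $(L,L)$ which, homogenized to that bidegree, vanishes on $C$ only at $Z$, and for which $F=f/(1+zw)^L$ satisfies*

$$
DF=+1\ \text{ on }Y',\qquad DF=-1\ \text{ on }X'.
\tag{S4}
$$

*Proof.* We first find $Q$. The forms of type $(L-2,2)$ that vanish on $Y'$ make up a space $\mathcal V$ of dimension at least $3(L-1)-2L=L-3$. By (B) they vanish on $Z$. Let $Q$ be their greatest common divisor, of exact bidegree $(a,b)$. Two generic members of $\mathcal V$ have coprime cofactors, so $Q$ is nonzero at no more than $2(L-2-a)(2-b)$ points of $Z$.

If $b=0$, this gives $|Z|\le a+4(L-2-a)<4L$. If $b=1$, then (A) forces $Q$ to vanish on $Z$, contrary to Lemma 2. Hence $b=2$, and $Q$ vanishes on $Z$. Now $L-3\le\dim\mathcal V\le L-1-a$ gives $a\le2$, and Lemma 2 excludes $a\le1$.

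Next suppose that $Q$ is reducible. A linear factor in one variable vanishes at no more than one point of $Z$. By Lemma 2 and (A), its cofactor would be nonzero at $2L-1$ or more points, which is impossible. So $Q=Q_1Q_2$, with irreducible factors of type $(1,1)$.

By Lemma 2 and (A), any nonzero form of type $(1,1)$ vanishes at no more than $2L$ points of $Z$. Thus $Q_1$ and $Q_2$ vanish on disjoint halves of $Z$, and define two circles, as in the case $d=1$ above. If $Q_1$ were nonzero at no more than $L-2$ points of $Y'$, multiplying it by factors $z-z_i$ would give a form of type $(L-1,1)$ vanishing on $Y'$. By (B) this contradicts Lemma 2. The same holds for $Q_2$.

We now find $f$. By Eq. (S2), the forms of type $(L,L)$ that vanish on $Z$ have dimension at least $(L+1)^2-(4L-1)=(L-1)^2+1$. The multiples of $Q$ have dimension $(L-1)^2$, so we can choose $f$ that vanishes on $Z$ and is not a multiple of $Q$.

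This $f$ is coprime to $Q$. Indeed, if $f=Q_1g$, then $g$ has $2L>2(L-1)$ zeros in common with $Q_2$, and is divisible by it. The intersection number of $f$ with $C$ is $4L=|Z|$. Hence $Z$ is the whole intersection, and it is transversal: $C$ is smooth on $Z$, and $Df\ne0$ there.

For $g$ of type $(L,L)$, the differential $g\,dz\wedge dw/(Qf)$ has poles only on the divisors of the homogenized $Q$ and $f$. On a compact complex surface, the local residues of such a differential at the finitely many intersection points of the two divisors sum to zero [12, Ch. 5]. This reads $\sum_Zg/Df=0$, so the weights $1/DF$ form a null measure on $Z$.

These weights are proportional to those of the exchange. Otherwise a linear combination of the two would be a null measure on fewer than $4L$ points. By Lemma 2 and (A), at least $2L+2$ points of $Z$ would then lie on a circle, whereas at most $2L$ can. Rescaling $f$ gives Eq. (S4). ∎

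**Lemma 5.** *Two non-circular exchanges of size $2L$ cannot move sets $Y_0\cup\{p_1\}$ and $Y_0\cup\{p_2\}$ with $|Y_0|=2L-1$ and $p_1\ne p_2$.*

*Proof.* Their curves share the $2L-1>8$ points of $Y_0$, so they share a component. If either curve is irreducible, they coincide. Otherwise they share a circle, and at least $L-2\ge3$ points of $Y_0$ lie off it. These points fix the second circle, so the curves again coincide.

We can therefore use the same $Q$ and $D$ for both exchanges. With $F_1,F_2$ from Lemma 4, consider the function

$$
\Theta=\frac{1+DF_1}{F_1}-\frac{1+DF_2}{F_2}=\frac1{F_1}-\frac1{F_2}+\frac{D(f_1/f_2)}{f_1/f_2}
\tag{S5}
$$

on $C$. The second expression is regular away from the supports of the two exchanges, because neither homogenized form $f_i$ vanishes there.

Near a point of either support, choose a local coordinate $t$, centered at that point, with $D=d/dt$. If $F=\pm t+ct^2+\dots$, then

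$$
\frac{1+DF}{F}=\begin{cases}2/t+O(t)&\text{for the sign }+,\\ O(1)&\text{for the sign }-.\end{cases}
$$

The first expansion has no constant term. It follows that $\Theta$ has simple poles at $p_1$ and $p_2$, has no other poles, and vanishes on $Y_0$.

On the normalization of the component that contains $p_1$, the function $\Theta$ is nonconstant and has at most two poles, so it has at most two zeros. That component contains at least $L-2\ge3$ points of $Y_0$, a contradiction. ∎

### D. Choice of the tags

We now prove the Proposition. Write $m=|Y|$. We need a non-collinear pair that meets every set moved by an exchange of $Y$. For $L=1$ any non-collinear pair works, since it leaves at most one point free. Assume $L\ge2$.

If $m=2L+2$ and $Y$ lies on a circle, then by (B) every set with its moments lies on that circle, and Lemma 3(c) gives the pair. In all other cases, each circle holds at most $2L+1$ points of $Y$.

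Let $\mathcal T$ be the family of sets moved by circular exchanges. Lemma 3(a), applied to the points of $Y$ on a given circle, shows that each circle contributes at most one member. So every member has at least $L+1$ points, and two members share at most two.

**Up to $2L+1$ points.** An exchange that avoids a pair has size less than $2L$, and is circular by Lemma 2. It is thus enough to find a non-collinear pair that meets every member of $\mathcal T$.

If there are at most two members, take $p\in T_1$ and a point of $T_2\setminus\{p,-p\}$, using $Y$ in place of a missing member. Suppose instead that there are at least three, and that every non-collinear pair misses one of them. We derive a contradiction for each $L$.

*$L\ge4$.* Two members cover at least $2L$ points, and any other member has at most four points in their union. Hence there is exactly one point $s$ outside $T_1\cup T_2$, it belongs to all other members, and $|T_1\cap T_2|=2$. The point $s$, with a point of $T_1\cap T_2$ other than $-s$, meets every member.

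*$L=2$.* We must have $m=5$. By Lemma 3(b), the complement of every non-collinear pair is an equilateral triangle. Pairs that share a point give triangles that share a side, and the graph of non-collinear pairs is connected, so all these triangles have the same side length. Any two points form a side of one of them, because the other three points include a non-collinear pair. This gives five equidistant points in $\mathbb R^3$, which is impossible.

*$L=3$.* If a member $T_1$ has five or more points, at most two points lie outside it, and every other member contains both. One of them, with a non-antipodal point of $T_1$, meets every member. So all members have four points, and are squares by Lemma 3(b).

We need $m\ge6$. For $m=6$, the complements of two non-collinear pairs with a common point would be squares sharing three vertices. Hence $m=7$.

The complements of the squares are now triples, any two of which share at most one point. The triples through a point $p$ cover an even number of the other six points. They also cover all of them except possibly $-p$, so they cover all six. There are therefore seven triples, and each pair lies in exactly one. Each pair meets five triples and misses two, so it lies in exactly two squares.

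A pair at maximal distance is a diagonal of both of its squares. Two different circles on $S^2$ can have a common diameter only if its ends are antipodal. The squares are therefore $\{\pm a,\pm b\}$ and $\{\pm a,\pm c\}$. The second square through $\pm b$ also consists of antipodal pairs, and must be $\{\pm b,\pm c\}$. These six points form a regular octahedron.

A square through the seventh point has three vertices on this octahedron. They form a right triangle, so they include an antipodal pair. The fourth vertex then lies on the octahedron too, which is a contradiction.

**$2L+2$ points, with $L\ge5$.** It suffices to find two non-collinear pairs with one point in common, each meeting all members of $\mathcal T$. By Lemma 2, an exchange that avoids such a pair is non-circular and moves all the other $2L$ points. By Lemma 5, this cannot happen for both pairs.

If $\mathcal T$ has at most two members, take $p\in T_1$ and two points of $T_2\setminus\{p,-p\}$, with the same convention as before.

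Otherwise, three members cover at least $3L-3$ points. This forces $L=5$, and $Y$ splits into six sets of two points: the intersections $P_{ab}=T_a\cap T_b$, and the parts $P_a$ that belong to only one of $T_1,T_2,T_3$. Any further member has at most four points in the union of two of these, so it contains $P_1$, $P_2$ and $P_3$. Thus, for $\{a,b,c\}=\{1,2,3\}$, every pair in $P_{ab}\times P_c$ meets all members.

If $P_c\ne-P_{ab}$ for some $c$, take $p\in P_{ab}$ with $-p\notin P_c$, and pair it with each point of $P_c$. If instead $P_c=-P_{ab}$ for all $c$, then $-T_1=P_2\cup P_3\cup P_{23}$ shares four points with each of $T_2$ and $T_3$. This would put $T_2$ and $T_3$ on the same circle, which is impossible. The Proposition is proved. ∎

### E. From shells to environments

To prove (i), let $A$ have at most $N\le N_0(L)$ neighbors. Suppose first that they do not all lie on one line through the center. By Lemma 1, it suffices to choose non-collinear tags such that no shell has an exchange that avoids them. Only shells with at least $L+1$ points have exchanges, and there are at most two such shells.

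- If there is none, any non-collinear tags work.
- If there are two, then $L\ge5$ and each has exactly $L+1$ points. Choose non-collinear tags, one in each.
- If there is one, with at least three points, apply the Proposition.
- If there is one, with two points, then $L=1$. Tag one of its atoms and any atom not collinear with it.

If all the neighbors lie on one line through the center, take $j=k$ in a most populated shell, and use Eq. (S1) with $b=c=0$. A shell with one point is fixed by $u\cdot u_j=\pm1$. For $L\ge2$, a shell with two points is fixed by $\sum_u(u\cdot u_j)^2=2$. For $L=1$ there is at most one such shell. It contains the tag, and $\sum_uu\cdot u_j=0$ fixes its other point. This proves (i). ∎

### F. Sums of triplet energies

Let $\mathcal K$ be a compact set of labeled environments with at most $N$ neighbors, and let $y$ be continuous and invariant. Call a feature vector *decisive* if it occurs in $\mathcal K$, and all environments of $\mathcal K$ in which it occurs are equivalent under rotation and relabeling.

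The vectors shared by two environments at distance at least $\varepsilon$, modulo symmetry, form a compact set. The decisive vectors therefore form a Borel set. On this set, the equivalence class depends continuously on the vector, by compactness.

Let $\kappa(A)$ be the number of pairs $(j,k)$ with a decisive vector. It is a Borel function of the equivalence class, and $\kappa\ge1$ by (i). Define $\psi_0=y(A)/\kappa(A)$ on the decisive vectors of $A$, and $\psi_0=0$ elsewhere. Then $\psi_0$ is bounded and Borel, and

$$
y(A)=\sum_{jk}\psi_0[\boldsymbol\xi(A;j,k)]\qquad(A\in\mathcal K).
$$

Suppose that a finite signed measure on $\mathcal K$ annihilates all triplet sums with continuous $\psi$. The sum of its images under the maps $A\mapsto\boldsymbol\xi(A;j,k)$ is then the zero measure. So it also annihilates the triplet sum of $\psi_0$, which is $y$. By the Hahn–Banach and Riesz theorems, $y$ lies in the uniform closure of the continuous triplet sums. This proves (ii). ∎

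## III. Connection to related results

The features in Eq. (1), their pooling, and their completeness in a converged basis are due to Ref. [4], which also proposes the sum of triplet energies. Frames built from pairs of points underlie the complete invariants of Refs. [8–10]. Those constructions have access to the individual positions or distances of the untagged points. Here only their truncated moments are available. These need not determine the environment, and a successful pair of tags has to be shown to exist.

Recovery from moments alone is treated in Refs. [5,6], and the positivity argument behind (B) is standard in that setting. Lemma 2 is a version for the sphere of a known principle: small sets that impose dependent conditions on polynomials lie on curves of low degree [13,14]. Lemma 5 relies on the equal weights of the atoms. It was suggested by Stieltjes' description of the zeros of a polynomial as charges in equilibrium [15, Sec. 6.7].

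The examples below use the classical fact that a ring and its reversal have the same differences [16]. Pairs of regular polygons were used against other architectures in Refs. [3,7]. The examples here must in addition remain degenerate under every choice of two tags.

## IV. Construction of degenerate environments

All the examples use one criterion. Suppose that $A^+$ and $A^-$ have the same moments in every shell. Suppose also that their ordered pairs of neighbors can be matched so that each pair is carried to its partner by a proper rotation that preserves those moments. By the rotational invariance of Eq. (1), the descriptors then agree for any radial basis. A single species is used throughout.

### A. Mirror images with $2L+3$ neighbors

On a circle of latitude other than the equator, let $A^\pm$ consist of a regular $(L+1)$-gon with a vertex at azimuth $0$, and a regular $(L+2)$-gon with a vertex at azimuth $\pm\theta$. Take $\theta/\pi$ irrational. The moments are equal and axially symmetric. The matching $(\phi,\phi')\mapsto(-\phi',-\phi)$ is realized by the rotation through $-\phi-\phi'$, so the descriptors agree.

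A proper rotation taking $A^+$ to $A^-$ fixes the center of the circle, so it is a rotation through some angle $\chi$ about the axis. The azimuthal Fourier coefficients of orders $L+1$ and $L+2$ give

$$
(L+1)\chi\equiv0,\qquad(L+2)(\chi+2\theta)\equiv0\pmod{2\pi}.
$$

This contradicts the irrationality of $\theta/\pi$.

### B. Mirror images with $2L+2$ neighbors, for $L\le3$

Put two regular $(L+1)$-gons on the unit sphere at heights $\pm1/\sqrt3$, with a relative twist $\theta$. All multipoles with $1\le l\le L$ vanish. Those with $m\ne0$ vanish on each polygon, those with $m=0$ and odd $l$ cancel, and $Y_2^0$ is zero at these heights. Every rotation therefore preserves the moments. Any two vectors can be rotated onto their mirror images, so the structure and its mirror image share a descriptor.

Choose $\theta/\pi$ irrational, and such that no distance between the polygons equals their side length. Every symmetry then permutes the two polygons and preserves the axis. An improper symmetry, composed if necessary with a half-turn that exchanges the polygons, would be a vertical mirror of both. This requires $\theta\in\pi\mathbb Z/(L+1)$. The structure is therefore chiral.

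### C. Noncongruent pairs with $2L+O(L^{2/3})$ neighbors

Put $s=\lceil L^{1/3}\rceil$ and $K=3s(s+1)$. Let $c$ be the smallest integer above $L/s$ that is coprime to $K$, and define

$$
S=3(s+1)\mathbb Z_K\ \cup\ (1+3s\,\mathbb Z_K).
$$

In the equatorial plane, the inner ring of $A^\pm$ has atoms at the azimuths $2\pi(\sigma/K+j/c)$, with $\sigma\in\pm S$ and $j\in\mathbb Z_c$. It is a disjoint union of regular polygons with $sc>L$ and $(s+1)c$ vertices. Its moments are thus axially symmetric, and the same for both signs. Both environments have the same outer ring: a regular $K$-gon in that plane, with a vertex at an irrational multiple of $\pi$.

Rotations by multiples of $2\pi/K$ preserve all the moments. We match the pairs as follows, with rotations measured in units of $2\pi/K$.

- An inner pair $((\sigma,j),(\sigma',j'))$ goes to $((-\sigma',j),(-\sigma,j'))$, by the rotation $-\sigma-\sigma'$.
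- A mixed pair with inner atom $(\sigma,j)$ is rotated by $-2\sigma$.
- An outer pair is left in place.

This is a bijection, so the descriptors agree.

A congruence of $A^+$ with $A^-$ preserves the outer ring. If it acts on the plane as a reflection, it sends the inner azimuths to irrational multiples of $\pi$, which is impossible. If it acts as a rotation, then $-S$ is a translate of $S$. But the populations of the residue classes modulo 3 are $(s,s+1,0)$ for $S$ and $(s,0,s+1)$ for $-S$, and these are not cyclic shifts of each other. So the environments are noncongruent.

Let $\omega$ be the number of distinct prime factors of $K$. By inclusion–exclusion, any $h$ consecutive integers include at least $2^{-\omega}h-2^\omega$ that are coprime to $K$. Since $4^\omega=O(K^{1/2})$, we have $c=L/s+O(s)$. The number of neighbors is

$$
(2s+1)c+K=2L+O(L^{2/3}).
$$

This completes the proof of (iii). ∎

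### D. A noncongruent pair with twelve neighbors at $L=3$

Let $A^+=\{\pm r\,\mathbf e_a\}\cup\{\pm r'U\mathbf e_a\}$ with $r\ne r'$, and let $A^-$ have the two radii exchanged. Take the rotation

$$
U=\frac1{63}\begin{pmatrix}-53&-2&34\\26&-43&38\\22&46&37\end{pmatrix}.
$$

The multipoles of an octahedron vanish for $1\le l\le3$, so every rotation preserves the moments. The two environments have the same list of radii and angles for ordered pairs, and hence the same descriptor.

A congruence would turn the matrix $(|U_{ab}|)$ into its transpose by permuting rows and columns. This is impossible, because its nine entries are distinct. The same argument applies to a generic $U$.
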